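# Asymptotically Sharp Rank Bounds and Optimality for Rank-Constrained Tensor Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many rank-one terms a tensor needs in order to satisfy $m$ linear constraints. For real or complex tensors of fixed order $d\ge3$ and arbitrary size, every solvable system of $m$ linear equations has a solution of rank at most $(1/d+o(1))m^{1-1/d}$ as $m\to\infty$. For symmetric tensors, with coefficients of either sign, the constant is $(d!)^{-1/d}$. Both constants are optimal. More precisely, the rank needed by each individual system for its worst right-hand side equals a parameter count on its densest subsystem, up to an additive error $o(m^{1-1/d})$. The proof constructs a short decomposition of zero at which a restricted Robinson constraint qualification holds. Consequences include the asymptotics of the maximal rank of cubical and of symmetric tensors of every fixed order $d\ge3$. We also obtain a multiplier rule for rank-constrained cone programming, under Robinson's condition and an asymptotically optimal amount of unused rank.

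**Keywords** Tensor rank · Cone programming · Constraint qualification · Barvinok–Pataki bound · Optimality condition

**Mathematics Subject Classification** 90C26 · 90C46 · 15A69 · 14N07

## 1 Introduction

Sparse vectors, low-rank matrices and low-rank tensors are all short sums of simple terms. When such a structure is combined with a cone constraint, optimality theory depends on whether those few terms can move the constraint in enough directions. For cardinality constraints, Pan, Luo and Xiu [1] expressed this through the restricted Robinson constraint qualification (RRCQ). They used it, with a strict variant, to study the tangent and Fréchet normal cones of the feasible set. Related analyses exist for matrix rank [2] and Tucker rank [3]. They rest on explicit descriptions of the local geometry, which are not available for the tensor (CP) rank.

Behind the RRCQ lies a quantitative question: how many terms do $m$ constraints require? A solvable system of $m$ linear equations has a solution with at most $m$ nonzero entries. Barvinok [4] and Pataki [5] showed that a solvable system over positive semidefinite matrices has a solution of rank $k$ with $k(k+1)/2\le m$. The same bound holds for rectangular matrices [6].

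For tensors of order $d\ge3$, most work concerns the system that prescribes every entry. The generic rank is then known for symmetric tensors [7], and asymptotically for cubical ones [8]; see also [9] for varieties in irreducible representations. Blekherman and Teitler [10] proved that the maximal rank is at most twice the generic rank. The asymptotics of the maximal rank of three-way tensors is the subject of recent work by Buczyński and Michałek [11], who also use tuples of rank-one tensors whose tangent spaces span. We know of no earlier bound that is sublinear in $m$ and valid for all systems and all sizes.

We answer the question for every fixed $d\ge3$. To a linear map $\mathcal A$ with $m$ components we attach a density $\rho(\mathcal A)$, the largest ratio of equations to variables in a subsystem. Let $R(\mathcal A)$ be the rank needed for the worst attainable right-hand side. We prove

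$$\rho(\mathcal A)\le R(\mathcal A)\le\rho(\mathcal A)+C_d\,m^{1-\frac1d-\frac1{3d^2}},$$

with no genericity or symmetry assumption on $\mathcal A$. This gives a Barvinok–Pataki-type bound for tensors with the optimal leading constant. It also replaces the factor $2$ of [10] by $1+o(1)$ for cubical and symmetric tensors of fixed order and growing size. Unlike in [4, 5], no positivity is imposed on the terms.

The same construction yields the normal cone decomposition studied in [1] for the tensor rank, under the ordinary Robinson condition, provided enough rank is unused. Here we follow the idea of adding terms that leave the tensor unchanged, used without side constraints in [12], and the viewpoint of smooth parametrizations in [13].

Section 2 introduces the model and the density. Section 3 constructs short decompositions of zero. Rank bounds follow in Sect. 4 and optimality conditions in Sect. 5. Section 6 concludes.

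## 2 Preliminaries

Throughout, $d\ge3$ is fixed and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Constants $C$ and implied constants depend only on $d$. The terms $o(1)$ tend to zero as $m\to\infty$, uniformly in all other data. We treat two cases together.

- *General tensors:* $\mathbb T=\mathbb F^{n_1}\otimes\cdots\otimes\mathbb F^{n_d}$, $E=\mathbb F^{n_1}\oplus\cdots\oplus\mathbb F^{n_d}$, $\nu(x)=x^1\otimes\cdots\otimes x^d$, and $\alpha_d=1/d$.
- *Symmetric tensors:* $\mathbb T$ is the space of symmetric tensors of order $d$ over $E=\mathbb F^n$, $\nu(x)=x^{\otimes d}$, and $\alpha_d=(d!)^{-1/d}$.

The rank of $X\in\mathbb T$ is the least $k$ such that $X=\sum_{t=1}^kc_t\nu(x_t)$ with $c_t\in\mathbb F$ and $x_t\in E$. For $\mathbb F=\mathbb R$, the tensor counterpart of the model in [1] is

$$\min f(X)\quad\text{s.t.}\quad G(X)\in K,\ \ \operatorname{rank}X\le s.\tag{1}$$

Here $f:\mathbb T\to\mathbb R$ and $G:\mathbb T\to\mathbb R^m$ are $C^1$, and $K$ is a closed convex cone. Put $\Phi=G^{-1}(K)$, $S=\{X:\operatorname{rank}X\le s\}$ and $\Omega=\Phi\cap S$. We write $T$ for the Bouligand tangent cone and $\hat N$ for its polar, the Fréchet normal cone.

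**Lemma 2.1** [14, Corollary 2.91, Lemma 3.27] *Let $H$ be a $C^1$ map from a Euclidean space to $\mathbb R^m$, and let $H(z)\in K$. Assume the Robinson constraint qualification (RCQ), $0\in\operatorname{int}\{H(z)+\operatorname{range}DH(z)-K\}$. Then*

$$T_{H^{-1}(K)}(z)=\{\zeta:DH(z)\zeta\in T_K(H(z))\},\qquad \hat N_{H^{-1}(K)}(z)=DH(z)^*N_K(H(z)).$$

A *form* is a homogeneous polynomial, of degree $d$ on $E$ unless stated otherwise. We write $\partial_\xi$ for the derivative in the direction $\xi$. For a linear map $\mathcal A:\mathbb T\to\mathbb F^m$, let $W(\mathcal A)$ be the span of the $m$ forms $x\mapsto(\mathcal A\nu(x))_i$. Since $\nu(E)$ spans $\mathbb T$, we may identify $\operatorname{range}\mathcal A$ with the dual space $W(\mathcal A)^*$. Then $\mathcal A\nu(x)$ is evaluation at $x$.

Let $W$ be a linear space of forms and $U\subseteq E^*$ a subspace. We denote by $W[U]$ the members of $W$ that are polynomials in the linear forms of $U$. Equivalently, $\partial_\xi P=0$ for all $\xi\in U^\perp$. Since $W[U]\cap W[V]=W[U\cap V]$ and $W[U]+W[V]\subseteq W[U+V]$, we have

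$$\dim W[U+V]+\dim W[U\cap V]\ge\dim W[U]+\dim W[V].\tag{2}$$

**Definition 2.1** The *density* of $W$ is

$$\rho(W):=\max_{U\ne\{0\}}\frac{\dim W[U]}{\dim U}.$$

We put $\rho(\mathcal A):=\rho(W(\mathcal A))$.

**Proposition 2.1** *If $\dim W\le m$, then $\rho(W)\le m^{1-1/d}$. For every linear $\mathcal A:\mathbb T\to\mathbb F^m$, we have $\rho(\mathcal A)\le(\alpha_d+o(1))m^{1-1/d}$.*

*Proof* Let $u=\dim U$ and $w=\dim W[U]$. Then

$$\frac wu\le m^{1-1/d}\,\frac{w^{1/d}}u,\qquad w\le\binom{u+d-1}d\le\min\Big\{u^d,\frac{(u+d)^d}{d!}\Big\}.$$

This gives the first claim. It also gives the symmetric case when $u\ge m^{1/(2d)}$. For smaller $u$, use $w/u\le u^{d-1}=o(m^{1-1/d})$.

For general tensors the forms are multilinear, so their derivatives along different summands of $E$ have different multidegrees. Hence $\{\xi:\partial_\xi W[U]=0\}$ is a direct sum of subspaces of these summands. It contains $U^\perp$, so their codimensions $u_j$ satisfy $\sum_ju_j\le u$. Thus $w\le\prod_ju_j\le(u/d)^d$. □

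We say that a list $x_1,\dots,x_k\in E$ *determines* $W$ if $P=0$ is the only member of $W$ with $DP(x_t)=0$ for all $t$. The next lemma gives a first bound on the length of such lists. It uses the classical filtration by order of vanishing, as in [15].

**Lemma 2.2** *Let $W\neq\{0\}$ be a space of forms, and let $u=\max_x\dim\{DP(x):P\in W\}$.*

(i) *We have $\dim W\le(u+1)^d$, and some $U$ of dimension $u$ satisfies $\dim W-\dim W[U]\le(u+1)^{d-1}$.*

(ii) *Some list of at most $3(\dim W)^{1-1/d}$ points determines $W$.*

*Proof* (i) Let $x$ attain the maximum, and put $U=\{DP(x):P\in W\}$. Choose $P_1,\dots,P_u\in W$ whose differentials at $x$ form a basis of $U$. By the constant rank theorem, each $P\in W$ is an analytic function of $P_1,\dots,P_u$ near $x$. So the lowest nonzero homogeneous part of $h\mapsto P(x+h)$ is a polynomial in the linear forms of $U$.

Let $W_j$ consist of the members of $W$ that vanish at $x$ to order at least $j$. Then $\dim(W_j/W_{j+1})\le\binom{u+j-1}j$, and $W_{d+1}=\{0\}$. Summing over $j$ gives

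$$\dim W\le\binom{u+d}d\le(u+1)^d,\qquad\dim(W/W_d)\le\binom{u+d-1}{d-1}\le(u+1)^{d-1}.$$

For $P\in W_d$ we have $P(x+h)=P(h)$, so $W_d\subseteq W[U]$.

(ii) Let $w=\dim W$. The condition $DP(x)=0$ lowers the dimension by $u\ge(u+1)/2\ge w^{1/d}/2$. By concavity, it lowers $w^{1-1/d}$ by at least $(1-1/d)/2\ge1/3$. Repeat this step until the space is zero. □

## 3 Restricted Robinson Constraint Qualification

The RRCQ of [1] allows only the coordinates in the support to vary. For tensors, we allow only the terms of a decomposition to vary.

**Definition 3.1** Let $X^*=\sum_{t=1}^kc_t\nu(x_t)\in\Phi$ with all $c_t\ne0$, and put $L=\sum_t\operatorname{range}D\nu(x_t)$. The *RRCQ holds at this decomposition* if

$$0\in\operatorname{int}\{G(X^*)+DG(X^*)L-K\}.$$

By duality, as in Terracini's lemma, every linear map $\mathcal A$ on $\mathbb T$ satisfies

$$\mathcal AL=\operatorname{range}\mathcal A\iff x_1,\dots,x_k\text{ determines }W(\mathcal A).\tag{3}$$

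Call a list *null* if there are nonzero weights $c_t$ such that $\sum_tc_tP(x_t)=0$ for every form $P$ of degree $d$. Then $\sum_tc_t\nu(x_t)=0$, so the list can be appended to any decomposition. Concatenations and linear images of null lists are null.

Our aim is a short list that is both null and determining. Taking each point twice, with weights $\pm1$, makes any list null. This costs a factor $2$, as in [10]. The next lemma avoids that cost. For an integer $r\ge d$, put $q:=\binom r{d-1}$.

**Lemma 3.1** *There is a null list $z_1,\dots,z_g\in\mathbb F^r\setminus\{0\}$ with $g\le(1+C/r)q$ such that no nonzero form of degree $d-1$ vanishes at all the $z_t$.*

*Proof* Write $\ell_z(y)=\sum_iz_iy_i$. We need $\sum_tc_t\ell_{z_t}^d=0$ with nonzero weights, and we need the powers $\ell_{z_t}^{d-1}$ to span the forms of degree $d-1$.

Index the coordinates by $\mathbb Z/r\mathbb Z$. A *block* is a $d$-element subset with sum zero. Each $(d-1)$-element subset lies in at most one block. It lies in none only if its negated sum is one of its own elements, which happens for at most $2r^{d-2}$ subsets.

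For each block $B$, take the $d$ points $\mathbf 1_B+e_i$, $i\in B$, with weights $1,\dots,1,1-d$. In total this gives between $q-2r^{d-2}$ and $q$ points.

For $i,j\in B$, the coefficient of $\prod_{l\in B\setminus\{j\}}y_l$ in $\ell_{\mathbf 1_B+e_i}^{d-1}$ is $(d-1)!\,(2-\delta_{ij})$. This $d\times d$ matrix is nonsingular, and these monomials occur for no other block. So the $(d-1)$th powers of the chosen linear forms are linearly independent.

The coefficient of $\prod_{l\in B}y_l$ in $\ell_{\mathbf 1_B+e_i}^d$ does not depend on $i\in B$, and the weights in a block sum to zero. Hence the weighted sum $J$ of all the $d$th powers contains no squarefree monomial. We can therefore write

$$J=\sum_i\sum_{|\beta|=d-3}y_i^2\,y^\beta L_{i,\beta}(y)$$

with linear forms $L_{i,\beta}$. There are $O(r^{d-2})$ summands. By polarization, each is a combination of at most $2^{d-1}$ powers $\ell_z^d$. Thus $O(r^{d-2})$ further points cancel $J$.

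The forms of degree $d-1$ have dimension $q+O(r^{d-2})$ and are spanned by powers. So another $O(r^{d-2})$ points complete the span. Append each of them twice, with weights $\pm1$. Finally discard all zero points and zero weights. □

Let $M=(v_1,\dots,v_r)\in E^r$, and write $My=\sum_iy_iv_i$. For a subset $\tau\subseteq\{1,\dots,r\}$ of size $d-1$, let $\partial_\tau=\prod_{i\in\tau}\partial_{v_i}$. Define

$$W_M:=\{P\in W:\partial_\tau P=0\text{ for all }q\text{ subsets }\tau\}.$$

The list $Mz_1,\dots,Mz_g$ is null. Moreover, for $P\in W$,

$$DP(Mz_t)=0\text{ for all }t\quad\Longrightarrow\quad P\in W_M.\tag{4}$$

Indeed, for each $\xi$ the form $y\mapsto(\partial_\xi P)(My)$ then vanishes by Lemma 3.1, and its coefficient of $\prod_{i\in\tau}y_i$ is $\partial_\tau\partial_\xi P$.

In the next two lemmas, $W=W[U_0]$ for a fixed $U_0$ with $\dim U_0\le N$, and all subspaces of $E^*$ are taken inside $U_0$. For integers $t,\theta\ge1$, put

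$$\varphi_t(U)=\dim W[U]-t\dim U,\qquad h_W(t)=\max_U\varphi_t(U),\qquad\Psi_\theta(W)=\sum_{t\ge\theta}h_W(t).$$

Then $h_W\ge0$, and $h_W(t)=0$ for $t\ge\rho(W)$. The maximizers of $\varphi_t$ are analogous to the principal partition of a submodular function [16], or to a Harder–Narasimhan filtration.

We first show that a generic $M$ imposes almost independent conditions on a maximizer. The proof differentiates at a point of maximal rank, in the spirit of Flanders [17].

**Lemma 3.2** *Let $U$ maximize $\varphi_t$. For all $M$ in a nonempty Zariski-open subset of $E^r$,*

$$\dim W[U]-\dim W_M[U]\ge q\dim U-qrN^{d-1}/t.$$

*Proof* The left side is the rank of the linear map

$$\Lambda_M:W[U]\to U^q,\qquad P\mapsto(\partial_\tau P)_\tau .$$

This map depends polynomially on $M$, so its rank is maximal on a nonempty Zariski-open set. Fix $M^0=(v_1^0,\dots,v_r^0)$ in that set, and define

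$$W'=\{P\in W[U]:\partial_{v_i^0}P=0\text{ for all }i\},\qquad Z=\{\xi\in E/U^\perp:\partial_\xi W'=0\}.$$

The codimension of $W'$ in $W[U]$ is at most $rN^{d-1}$. Let $U'\subseteq U$ be the annihilator of $Z$, so that $W'\subseteq W[U']$. From $\varphi_t(U)\ge\varphi_t(U')$ we obtain

$$t\dim Z\le\dim W[U]-\dim W[U']\le rN^{d-1}.$$

It remains to show that the annihilator of the range of $\Lambda_{M^0}$ is contained in $Z^q$.

Let $(\xi_\tau^0)_\tau\in(E/U^\perp)^q$ belong to this annihilator. Since the rank is constant near $M^0$, it extends to an analytic family $(\xi_\tau(M))_\tau$ with

$$\sum_\tau\partial_\tau\partial_{\xi_\tau(M)}P=0\qquad\text{for all }P\in W[U]\text{ and all }M\text{ near }M^0.$$

Each summand is multilinear in its $d$ directions. Fix $P\in W'$ and a subset $\sigma$ of size $d-1$. For each $i\in\sigma$, differentiate the identity once with respect to $v_i$, in an arbitrary direction $\eta_i$. Then set $M=M^0$.

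Every term that retains some $v_i^0$ as a direction vanishes, because $P\in W'$. The only other term comes from $\tau=\sigma$, with all derivatives falling on the $v_i$. Hence

$$\Big(\prod_{i\in\sigma}\partial_{\eta_i}\Big)\partial_{\xi_\sigma^0}P=0 .$$

As the $\eta_i$ are arbitrary, $\partial_{\xi_\sigma^0}P=0$. Thus $\xi_\sigma^0\in Z$ for every $\sigma$. □

The maximizers change when $W$ is replaced by $W_M$. The next lemma shows that the total effect of this change is small.

**Lemma 3.3** *Let $p\ge\rho(W)$ be a positive integer. There is $M\in E^r$ such that, for all $\theta\ge1$,*

$$\Psi_\theta(W_M)\le\Psi_{\theta+q}(W)+\Delta,\qquad\text{where }\ \Delta:=2q^2N^2+qrN^{d-1}(1+\log p).$$

*Proof* Put $l=q+qN$. For $1\le t\le p+l$, choose a maximizer $U_t$ of $\varphi_t$, and let $u_t=\dim U_t$. Comparing the optimality of $U_t$ and $U_{t'}$ shows that $u_t$ is nonincreasing. Choose $M$ so that Lemma 3.2 holds for all these subspaces. We claim that, for $1\le t\le p$,

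$$h_{W_M}(t)\le h_W(t+q)+q(u_t-u_{t+l})+qrN^{d-1}/t.\tag{5}$$

Let $V$ be any subspace, and put $U=U_{t+l}$.

Suppose first that $U\not\subseteq V$. By (2) and the optimality of $U$ for $\varphi_{t+l}$,

$$\varphi_{t+q}(V+U)-\varphi_{t+q}(V)\ge\varphi_{t+q}(U)-\varphi_{t+q}(U\cap V)\ge qN\big(\dim U-\dim(U\cap V)\big)\ge qN.$$

Therefore

$$\dim W_M[V]-t\dim V\le\varphi_{t+q}(V)+qN\le h_W(t+q).$$

Suppose next that $U\subseteq V$. Then $W[U]/W_M[U]$ embeds in $W[V]/W_M[V]$. By Lemma 3.2,

$$\dim W_M[V]-t\dim V\le h_W(t)-qu_{t+l}+qrN^{d-1}/t.$$

Also $h_W(t)=\varphi_{t+q}(U_t)+qu_t\le h_W(t+q)+qu_t$. This proves (5).

Now sum (5) over $\theta\le t\le p$. We have $h_{W_M}(t)=0$ for $t>p$, and $\sum_{t=1}^p(u_t-u_{t+l})\le lN\le2qN^2$. The lemma follows. □

**Theorem 3.1** *For each $d\ge3$ there is a constant $C_d$ with the following property. Put*

$$\varepsilon_d(m):=C_d\,m^{1-\frac1d-\frac1{3d^2}}.$$

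*Every space $W$ of forms of degree $d$ with $\dim W\le m$, in any number of variables, is determined by a null list of length at most $\rho(W)+\varepsilon_d(m)$.*

*Proof* We may assume $W\ne\{0\}$. Set

$$\mu=m^{1/d},\quad\kappa=\mu^{1/(3d)},\quad r=\lceil d\kappa\rceil,\quad N=\lceil\kappa\mu\rceil,\quad p=\lceil\rho(W)\rceil,\quad b=\lceil p/q\rceil.$$

We have $\rho(W)\le\mu^{d-1}$ by Proposition 2.1, and $q\le C\kappa^{d-1}\le C\mu^{d-1}/\kappa$. We reduce $W$ to zero in three steps.

*Step 1: reducing the number of variables.* As long as some condition $DP(x)=0$ lowers the dimension of the current space by more than $N$, impose it. This uses at most $m/N\le\mu^{d-1}/\kappa$ points. Let $\overline W$ be the remaining space. By Lemma 2.2(i), there is $U_0$ with $\dim U_0\le N$ such that $W^0:=\overline W[U_0]$ has codimension at most $(N+1)^{d-1}$ in $\overline W$.

*Step 2: the main reduction.* Every subspace of $W$ has density at most $p$. Apply Lemma 3.3 successively to obtain $M_1,\dots,M_b$ and spaces $W^i=(W^{i-1})_{M_i}$. Since $bq\ge p$,

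$$\Psi_1(W^b)\le\Psi_{1+bq}(W^0)+b\Delta=b\Delta.$$

Let $w=\dim W^b$. Testing with $U=U_0$ and $U=\{0\}$ gives

$$\Psi_1(W^b)\ge\sum_{t\ge1}(w-tN)_+\ge\frac{(w-N)_+^2}{2N}.$$

Hence $w\le N+\sqrt{2Nb\Delta}$. Using $bq\le C\mu^{d-1}$, $1+\log p\le C\kappa$ and $d\ge3$, we find

$$Nb\Delta=bq\big(2qN^3+rN^d(1+\log p)\big)\le C\mu^{2d-1}\kappa^{d+2}=Cm^2\kappa^{2-2d}\le Cm^2\kappa^{-4}.$$

Also $N\le(N+1)^{d-1}\le Cm\kappa^{-2}$. So the space $\bigcap_i\overline W_{M_i}$ has dimension at most

$$w+(N+1)^{d-1}\le Cm\kappa^{-2}.$$

*Step 3: the remainder.* By Lemma 2.2(ii), this last space is determined by at most $C(m\kappa^{-2})^{1-1/d}\le C\mu^{d-1}/\kappa$ points.

Take each point from Steps 1 and 3 twice, together with all the points $M_iz_t$. This list is null, and it determines $W$ by (4). Its length is at most

$$bg+C\mu^{d-1}/\kappa\le(\rho(W)+1+q)(1+C/r)+C\mu^{d-1}/\kappa\le\rho(W)+C\mu^{d-1}/\kappa.$$

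Finally, $\mu^{d-1}/\kappa=m^{1-1/d-1/(3d^2)}$. □

## 4 Rank Bounds

For a linear map $\mathcal A:\mathbb T\to\mathbb F^m$, let $R(\mathcal A)$ be the least $k$ such that every solvable system $\mathcal AX=a$ has a solution of rank at most $k$.

**Theorem 4.1** (Rank needed by a linear system) *Let $d\ge3$. For general or symmetric tensors of any size over $\mathbb R$ or $\mathbb C$, every linear map $\mathcal A:\mathbb T\to\mathbb F^m$ satisfies*

$$\rho(\mathcal A)\le R(\mathcal A)\le\min\big\{\rho(\mathcal A)+\varepsilon_d(m),\ 6m^{1-1/d}\big\}.$$

*Moreover, for almost every $a\in\operatorname{range}\mathcal A$, every solution of $\mathcal AX=a$ has rank at least $\rho(\mathcal A)$.*

*Proof* Put $W=W(\mathcal A)$. Let $x_1,\dots,x_k$ be a null list that determines $W$, with weights $c_t$. The map

$$(y_1,\dots,y_k)\mapsto\mathcal A\Big(\sum_tc_t\nu(y_t)\Big)$$

vanishes at $(x_1,\dots,x_k)$. By (3), its differential there is onto $\operatorname{range}\mathcal A$. So it maps every neighborhood of this point onto a neighborhood of zero in $\operatorname{range}\mathcal A$. Multiplying all weights by a common scalar reaches every $a\in\operatorname{range}\mathcal A$. Thus $R(\mathcal A)\le k$. The two upper bounds now follow from Theorem 3.1, and from Lemma 2.2(ii) with each point taken twice.

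Conversely, let $k<\rho(W)$, and choose $U$ with $k\dim U<\dim W[U]$. By rescaling the points, all weights can be taken in $\{\pm1\}$. The combinations of $k$ evaluations on $W[U]$ therefore lie in finitely many polynomial images of $(E/U^\perp)^k$. These have measure zero in $W[U]^*$. The restriction map $W^*\to W[U]^*$ is onto, so their preimage has measure zero as well. □

**Theorem 4.2** (Barvinok–Pataki-type bound) *Fix $d\ge3$. Over $\mathbb R$ and over $\mathbb C$, the maximum of $R(\mathcal A)$ over all sizes and all linear maps $\mathcal A:\mathbb T\to\mathbb F^m$ is*

$$(\alpha_d+o(1))\,m^{1-1/d},$$

*where $\alpha_d=1/d$ for general tensors and $\alpha_d=(d!)^{-1/d}$ for symmetric tensors.*

*Proof* The upper bound follows from Theorem 4.1 and Proposition 2.1.

For the lower bound, take all side lengths equal to the largest $n$ with $\dim\mathbb T\le m$, and let $\mathcal A$ be injective. Then $\dim\mathbb T=(1-o(1))m$ and $\dim E=(1+o(1))m^{1/d}/\alpha_d$. Now use $R(\mathcal A)\ge\rho(\mathcal A)\ge\dim\mathbb T/\dim E$. □

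In particular, suppose that $f$ and $G$ depend on $X$ only through $m$ linear measurements. Then the rank constraint in (1) does not change the optimal value once $s\ge(\alpha_d+o(1))m^{1-1/d}$.

**Corollary 4.1** (Maximal rank) *Fix $d\ge3$. Over $\mathbb R$ and over $\mathbb C$, the maximal rank of an $n\times\cdots\times n$ tensor of order $d$, and the maximal Waring rank of a form of degree $d$ in $n$ variables, are respectively*

$$\frac{n^{d-1}}d+O\big(n^{d-1-\frac1{3d}}\big)\qquad\text{and}\qquad\frac{n^{d-1}}{d!}+O\big(n^{d-1-\frac1{3d}}\big).$$

*Proof* Apply Theorem 4.1 to the identity map. By the dimension counts in Proposition 2.1, its density is $n^{d-1}/d$ in the first case and $\binom{n+d-1}d/n$ in the second. □

In view of [11], we claim no novelty for the case $d=3$ of this corollary.

Tchakaloff's theorem [18] integrates an $m$-dimensional space of polynomials exactly with $m$ nodes and positive weights. With weights of either sign, far fewer nodes suffice.

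**Corollary 4.2** (Signed cubature) *Fix $d\ge3$. Let $\mathcal P$ be an $m$-dimensional space of real polynomials of degree at most $d$ on $\mathbb R^n$, and let $\mathcal O\subseteq\mathbb R^n$ be nonempty and open. Every linear functional on $\mathcal P$ is a real linear combination of at most $((d!)^{-1/d}+o(1))m^{1-1/d}$ evaluations at points of $\mathcal O$.*

*Proof* Homogenize $\mathcal P$ to a space $W$ of forms on $\mathbb R^{n+1}$. The proof of Theorem 3.1 gives points and tuples $M_i$ whose conditions have zero common kernel on $W$. This property is Zariski-open in the points and tuples, so it holds on a dense set.

Let $\widetilde{\mathcal O}=\{c(1,o):c\ne0,\ o\in\mathcal O\}$. The requirement that the whole resulting list lie in $\widetilde{\mathcal O}$ is open. It can also be met. Fix $o\in\mathcal O$, take every single point equal to $(1,o)$, and let $M_iy=\psi(y)(1,o)$, where $\psi$ is a linear form that is nonzero at every $z_t$.

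Hence a null determining list of the required length exists inside $\widetilde{\mathcal O}$. The proof of Theorem 4.1 moves its points arbitrarily little. Dehomogenizing gives the result. □

*Remark 4.1* The assumption $d\ge3$ is necessary. The identity map on $n\times n$ matrices has $\rho=n/2$ and $R=n$, so the gap is of the full order $m^{1/2}$.

## 5 First-Order Optimality Conditions

We return to problem (1), with $\mathbb F=\mathbb R$. The rank-one tensors span $\mathbb T$, so $\hat N_S(X^*)=\{0\}$ whenever $\operatorname{rank}X^*<s$. At such a point, a Fréchet multiplier in the sense of [1] must annihilate the whole gradient of the Lagrangian.

**Theorem 5.1** (Normal cone decomposition and multiplier rule) *Let $d\ge3$, and let the RCQ for $\Phi$ hold at $X^*\in\Omega$. Suppose that*

$$s-\operatorname{rank}X^*\ge\rho(DG(X^*))+1+\varepsilon_d(m+1).\tag{6}$$

*The right side of (6) is at most $(\alpha_d+o(1))m^{1-1/d}$, and the following hold.*

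(i) *The RRCQ holds at some decomposition of $X^*$ with at most $s$ terms.*

(ii) *$\hat N_\Omega(X^*)=\hat N_\Phi(X^*)+\hat N_S(X^*)=DG(X^*)^*N_K(G(X^*))$.*

(iii) *If $X^*$ is a local minimizer of (1), then $\nabla f(X^*)+DG(X^*)^*\lambda=0$ for some $\lambda\in N_K(G(X^*))$. If in addition $f$ is convex and $G$ is affine, then $X^*$ minimizes $f$ over all of $\Phi$.*

*Proof* The estimate for the right side of (6) follows from Proposition 2.1.

Fix $V\in\mathbb T$, and define $\mathcal AY=(DG(X^*)Y,\langle V,Y\rangle)$. Adding one form raises the density by at most $1$. By Theorem 3.1 and (6), the space $W(\mathcal A)$ is determined by a null list $x=(x_1,\dots,x_k)$ with $k\le s-\operatorname{rank}X^*$. Let $c_t$ be its weights, and put

$$\Theta(y)=X^*+\sum_{t=1}^kc_t\nu(y_t).$$

Then $\Theta$ takes its values in $S$, and $\Theta(x)=X^*$. By (3),

$$\operatorname{range}(\mathcal A\,D\Theta(x))=\operatorname{range}\mathcal A.\tag{7}$$

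In particular, $D(G\circ\Theta)(x)$ has the same range as $DG(X^*)$. So $G\circ\Theta$ satisfies the RCQ at $x$. Appending the list to a shortest decomposition of $X^*$ proves (i).

For (ii), carry out this construction with $V\in\hat N_\Omega(X^*)$, and let $Y\in T_\Phi(X^*)$. By (7), there is $\zeta$ with $\mathcal A\,D\Theta(x)\zeta=\mathcal AY$. Lemma 2.1, applied to $G$ and to $G\circ\Theta$, shows that $\zeta$ is tangent to $(G\circ\Theta)^{-1}(K)$ at $x$. Since $\Theta$ maps this set into $\Omega$, we have $D\Theta(x)\zeta\in T_\Omega(X^*)$. Therefore

$$\langle V,Y\rangle=\langle V,D\Theta(x)\zeta\rangle\le0.$$

This proves $\hat N_\Omega(X^*)\subseteq\hat N_\Phi(X^*)$. The reverse inclusion holds because $\Omega\subseteq\Phi$. Lemma 2.1 and $\hat N_S(X^*)=\{0\}$ complete the proof of (ii).

At a local minimizer, $-\nabla f(X^*)\in\hat N_\Omega(X^*)$, so (ii) provides the multiplier. For convex $f$ and affine $G$, the inclusion $-\nabla f(X^*)\in\hat N_\Phi(X^*)$ implies global optimality over $\Phi$. □

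The next example shows that the constant $\alpha_d$ cannot be lowered, even for linear data.

*Example 5.1* Let all side lengths equal $n$, let $m=\dim\mathbb T-1$, and let $1\le s<\dim\mathbb T/\dim E$. By Theorem 4.1, some $X_0\in\mathbb T$ has rank greater than $s$. Take a linear surjection $G:\mathbb T\to\mathbb R^m$ with kernel $\mathbb RX_0$, and put $K=\{0\}$ and $f(X)=\langle X_0,X\rangle$.

Then $\Omega=\{0\}$, so $X^*=0$ is a global minimizer, and the RCQ holds there. However,

$$\hat N_\Omega(0)=\mathbb T,\qquad\hat N_\Phi(0)+\hat N_S(0)=X_0^\perp,$$

and no multiplier exists. The unused rank $s$ can be as large as $(\alpha_d-o(1))m^{1-1/d}$.

## 6 Conclusions

For tensors of fixed order $d\ge3$, the rank needed by a system of $m$ linear constraints is given by its densest subsystem, up to an additive error $o(m^{1-1/d})$. Asymptotically the same number of extra terms upgrades the Robinson condition to its restricted form. This gives optimal leading constants for the rank of solutions and for the unused rank that guarantees Fréchet multipliers.

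The results have three limitations. The exponent in $\varepsilon_d(m)$ has not been optimized, and Theorem 4.1 identifies $R(\mathcal A)$ asymptotically only when $\rho(\mathcal A)$ dominates this error. The construction relies on cancellation, so it gives neither positive weights nor bounds on the individual terms. Finally, Theorem 5.1 does not cover minimizers whose rank is close to $s$.
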